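# Stability by linearization for two dimensional TCP/AQM models with a queue dependent round trip time

Claude

*Autonomous unpublished manuscript*

**Abstract.** In two dimensional fluid models of TCP/AQM, the sender reacts to a marking probability that is delayed in the time base of the router, by an amount that depends on the queue. We ask whether stability of the linearized model implies local exponential stability of the nonlinear one. For a class of nonlinear Roesser systems with this structure, the answer is negative. Assume that the linearization is stable and that the delay has a nonzero gradient at the equilibrium. For boundary data that are small in amplitude, with no bound on their transversal oscillation, local exponential stability holds if and only if an explicit number $\rho$ is less than one. With a single marking signal, $\rho$ is the $L^1$ norm of an impulse response, whereas linear stability only constrains its $H^\infty$ norm. With a single marking signal, linearization is valid again for data that are small in the Hölder norm of exponent $1/2$. Over this class of systems the exponent cannot be lowered, and with two signals no fixed number of derivatives suffices. Both gain thresholds are computed for a three state TCP loop with rate based marking.

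## 1. Introduction

Active Queue Management (AQM) schemes are usually designed on the linearization of a fluid model of TCP; see Misra et al. (2000) and Hollot et al. (2001). The round trip time in these models depends on the queue length. With one time base this does no harm, because the principle of linearized stability holds for retarded equations with state dependent delays (Cooke and Huang, 1996; Stumpf, 2016).

Belamfedel Alaoui et al. (2022) introduced a two dimensional (2D) model, with a horizontal time for the sender and a vertical time for the router. They design a state feedback on the linearized Roesser model. To return to the nonlinear model, they invoke the regularity of its right hand side and the one dimensional theory.

**Motivation:** The 2D loop contains a term with no counterpart in retarded equations. If the marking law reads the horizontal state, as both gains reported in that paper do, then this state is delayed along the *vertical* time. Nothing smooths it in that direction, so a small change of the delay is not a small perturbation of the loop. We determine what this does to stability. Assuming that the linearization is stable, we prove the following.

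- Suppose that the delay depends on the vertical state to first order. For data that are small in amplitude, local exponential stability is equivalent to one additional inequality, $\rho<1$ (Theorem 2).
- With one marking signal, no additional condition is needed for data that are also small in the Hölder norm of exponent $1/2$ (Theorem 1).
- For every smaller exponent, some system with one signal is unstable in the sense of Lyapunov. With two signals, such a system exists for every finite order of smoothness (Theorem 3).

We know of no earlier treatment of this question for 2D systems. That linearization needs care in infinite dimension is well known (Zwart, 2015). The closest work is by Coron and Nguyen (2015). Using state dependent delays, they showed that a boundary condition ensuring $H^2$ stability of quasilinear hyperbolic systems need not ensure $C^1$ stability, and they gave sufficient conditions in $W^{2,p}$. For our class we obtain a necessary and sufficient test for each individual system.

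The number $\rho$ is a continuous version of the $1$-radius of a family of matrices (Jia, 1995). An $\ell^1$ small gain condition is known to be necessary against *arbitrary* time varying perturbations (Dahleh and Ohta, 1988), whereas here the system is fixed and autonomous. The exponent $1/2$, and the use of Rudin–Shapiro polynomials to show that it is sharp, parallel Bernstein's theorem on absolutely convergent Fourier series.

**Notation:** We write $t,s$ for the horizontal and vertical times, $x,y$ for the horizontal and vertical states, and $z=(x,y)$. For a kernel $G$, $\hat G$ is its Laplace transform, and $*$ denotes convolution. Given $\gamma>0$, we set $w(t,s)=e^{\gamma(t+|s|)}$ and $|v|_\gamma=\sup w|v|$. The constant $C$ may change from line to line.

## 2. Two dimensional model with a state dependent cross delay

### 2.1 Nonlinear model

We consider

$$
\begin{aligned}
\partial_t x&=f^h\big(z(t,s),\,x(t-\tau_1(x(t,s)),s),\,z(t,\sigma_t(s))\big), && t>0,\ s\in\mathbb R,\\
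\partial_s y&=f^v\big(z(t,s)\big), && t\ge0,\ s>0,
\end{aligned}\tag{1}
$$

where $\sigma_t(s)=s-\tau_2(y(t,s))$. The functions $f^h,f^v,\tau_1,\tau_2$ are $C^2$, with $f^h(0)=0$, $f^v(0)=0$ and $\tau_i(0)=h_i>0$. Our questions are local. After a cut-off away from the origin, we may therefore assume that these functions and their first two derivatives are bounded, and that $h_i/2\le\tau_i\le 2h_i$.

Under a state feedback, and centred at an equilibrium, the window and queue equations of Belamfedel Alaoui et al. (2022) have the form (1). The last argument of $f^h$ comes from the delayed marking probability.

The boundary data $\phi=(\phi^h,\phi^v)$ are Lipschitz functions with compact support, and

$$
x=\phi^h\ \text{ on } [-2h_1,0]\times\mathbb R,\qquad y=\phi^v\ \text{ on } \mathbb R_+\times(-\infty,0].
$$

The cross delay requires values of $x$ at negative $s$. We obtain them by letting the horizontal equation hold on every line. A *rectangle* is a set $R=[0,T]\times(-\infty,T']$.

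### 2.2 Linearized model

Freezing the delays and adding a forcing $e=(e^h,e^v)$ gives

$$
\begin{aligned}
\partial_t x&=A_0x+A_1x(t-h_1,s)+Bx(t,s-h_2)+E_0y+E_1y(t,s-h_2)+e^h,\\
\partial_s y&=Fx+Dy+e^v .
\end{aligned}\tag{2}
$$

With a single marking signal, $B=bc^T$ for two vectors $b,c$.

Let $H(\lambda,\zeta)=\lambda I-A_0-e^{-\lambda h_1}A_1-\zeta B$. Stability of the linearization means the following spectral condition.

**(S)** The matrix $D$ is Hurwitz and, whenever $\operatorname{Re}\lambda\ge0$, $\operatorname{Re}\mu\ge0$ and $|\zeta|\le1$,

$$
\det H(\lambda,\zeta)\ne0,\qquad 
\det\begin{bmatrix}H(\lambda,e^{-\mu h_2})&-E_0-e^{-\mu h_2}E_1\\-F&\mu I-D\end{bmatrix}\ne0 .
$$

Let $\Phi$ be the fundamental matrix of $\dot x=A_0x+A_1x(t-h_1)$. Under (S) it decays exponentially. Set $G(t)=\Phi(t)B$ and

$$
a_k=\int_{\mathbb R_+^k}\|G(u_1)\cdots G(u_k)\|\,du,\qquad \rho=\lim_{k\to\infty}a_k^{1/k}.
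$$

The limit exists because $a_{k+l}\le a_ka_l$. If $B=bc^T$, we put $g(t)=c^T\Phi(t)b$. The product above then equals $\Phi(u_1)b\,g(u_2)\cdots g(u_k)\,c^T$, so that

$$
\rho=\int_0^\infty|g(t)|\,dt. \tag{3}
$$

In that case $\det H(\lambda,\zeta)=(1-\zeta\hat g(\lambda))\det H(\lambda,0)$. Since $\hat g$ vanishes at infinity, (S) implies

$$
\sup_{\operatorname{Re}\lambda\ge0}|\hat g(\lambda)|<1. \tag{4}
$$

### 2.3 Problem definition

For $0<\alpha\le1$, define

$$
\|\phi\|_0=|\phi^h|_\gamma+|\phi^v|_\gamma+|\partial_t\phi^h|_\gamma+|\partial_s\phi^v|_\gamma,
$$

$$
\|\phi\|_\alpha=\|\phi\|_0+\sup_{t,\ 0<|s-s'|\le1}w(t,s)\frac{|\phi^h(t,s)-\phi^h(t,s')|}{|s-s'|^\alpha}.
$$

As usual with state dependent delays, $\|\phi\|_0$ controls the derivative of each history along its own time. It controls only the amplitude along the other time.

For $0\le\alpha\le1$, system (1) is called **$\alpha$-stable** if there are $\gamma,\delta,C>0$ such that $\|\phi\|_\alpha\le\delta$ implies $|z|_\gamma\le C\|\phi\|_\alpha$. This is local exponential stability for the corresponding class of data.

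**Problem 1:** Under (S), decide whether (1) is $0$-stable.

**Problem 2:** Find the regularity of the data for which (S) alone guarantees stability.

We use three lemmas. The first two are proved in Appendix A.

**Lemma 1.** On each rectangle $R$, system (1) has a unique Lipschitz solution that vanishes for very negative $s$. The solution with data $\vartheta\phi$ depends continuously on $\vartheta\in[0,1]$. If $\tilde z$ is $L$-Lipschitz, has the same data as $z$, and satisfies the integrated equations up to a uniform error $\eta$, then $\sup_R|z-\tilde z|\le C(L,R)\,\eta$.

**Lemma 2.** Assume (S). For small $\gamma>0$, the solutions of (2) that vanish for very negative $s$ satisfy $|z|_\gamma\le C(|\phi|_\gamma+|e|_\gamma)$ on each rectangle, with $C$ independent of the rectangle.

In particular, (S) makes the linearization itself $0$-stable.

**Lemma 3** (Garsia et al., 1970). Let $1/p<\beta<1$, and let $u$ be continuous on a unit interval $J$. Then, for $s,s'\in J$,

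$$
|u(s)-u(s')|\le C|s-s'|^{\beta-1/p}\Big(\iint_{J\times J}\frac{|u(\xi)-u(\xi')|^p}{|\xi-\xi'|^{1+\beta p}}\,d\xi\,d\xi'\Big)^{1/p}.
$$

## 3. Validity and failure of stability by linearization

### 3.1 Sufficient conditions

**Theorem 1.** Assume (S).

(i) If $\rho<1$, then (1) is $0$-stable.

(ii) If $B=bc^T$, then (1) is $\tfrac12$-stable. More generally, it is $\alpha$-stable for every $\alpha\in(0,\frac12]$ such that convolution with $g$ has norm less than one on $L^{1/\alpha}(\mathbb R)$.

**Proof.** The first claim of (ii) follows from the second by (4) and Plancherel's theorem. In case (i), put $\alpha=0$. In case (ii), the Riesz–Thorin theorem gives a finite $p>1/\alpha$ such that convolution with $g$ has norm less than one on $L^p$. We then fix $\beta\in(1/p,\alpha)$ and put $\nu=\beta-1/p$.

We choose first $\gamma$ and then $\delta$ small. Fix a rectangle $R$ with $T,T'\ge1$, and suppose that

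$$
N:=\|\phi\|_\alpha+\sup_R w|z|\le\delta .
$$

The constants below do not depend on $\delta$, $R$ or $\phi$. The equations and the data give

$$
|\partial_tx|+|\partial_sy|\le CN/w,\qquad |\tau_i-h_i|\le C\delta/w,\qquad |\partial_s\sigma_t-1|\le C\delta. \tag{5}
$$

*Step 1: reduction to the cross delay.* Write (1) in the form (2). By (5), the Taylor remainders are at most $C\delta N/w$. So are the errors made by freezing the delays in $x(t-\tau_1,s)$ and $y(t,\sigma_t(s))$. Lemma 2 yields

$$
N\le C\big(\|\phi\|_\alpha+\delta N+\Omega\big),\qquad 
\Omega=\sup_R w\,|x(t,\sigma_t(s))-x(t,s-h_2)|. \tag{6}
$$

*Step 2: an equation for differences.* We work with functions $v(t;s,s')$ defined for $s,s'\le T'$ and $|s-s'|\le1$, and extended by zero to other pairs. On this domain, let

$$
\Delta(t;s,s')=x(t,s)-x(t,s'),\qquad (\mathcal Tv)(t;s,s')=v(t;\sigma_t(s),\sigma_t(s')),
$$

and let $\Delta_0=\max_{t\le0}|\Delta(t)|$. Subtracting the horizontal equations at $s$ and $s'$ gives

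$$
\partial_t\Delta=A_0\Delta+A_1\Delta(t-h_1)+B\,\mathcal T\Delta+r. \tag{7}
$$

With $J_t=\{u\in[0,T]:|u-t+h_1|\le C\delta\}$, the remainder satisfies

$$
|r|\le C\delta\big(|\Delta|+|\Delta(t-h_1)|+|\mathcal T\Delta|\big)+C\!\int_{J_t}\!|\partial_u\Delta|\,du+C\Delta_0\mathbf 1_{t\le2h_1}+\frac{CN|s-s'|}{w}. \tag{8}
$$

Indeed, $Df^h=Df^h(0)+O(\delta)$ between the two arguments, and their differences are as follows.

- The differences of $y$ are bounded by the last term of (8).
- The difference of the states delayed in $t$ is $\Delta(t-\tau_1)+O(\delta|\Delta(t)|)$, where $\tau_1=\tau_1(x(t,s))$. Replacing $\tau_1$ by $h_1$ costs the integral and the term in $\Delta_0$.
- The difference of $x$ at $\sigma_t(s)$ and $\sigma_t(s')$ is $\mathcal T\Delta$, unless these points are more than one apart. In that case $|s-s'|\ge1/2$, and the last term of (8) applies.

*Step 3: a small gain estimate.* Define

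$$
[v]=\big\|e^{\gamma'(t+|s|)}\,v/d\big\|_{L^p(dt\,ds\,ds')},\qquad 0\le t\le T,
$$

with the following choices:

- in case (i), $p=\infty$, $\gamma'=\gamma$, $d=\delta+|s-s'|$ and $Q=N+\|\phi\|_0/\delta$;
- in case (ii), $\gamma'=(1-\nu)\gamma$, $d=|s-s'|^{\beta+1/p}$ and $Q=N$.

The last two terms of (8) have norm at most $CQ$. In case (ii) this uses $\beta<\alpha$ and $\gamma'<\gamma$. By (5) and a change of variables, $\mathcal T$ has norm at most $\kappa=(1+C\delta)e^{2\gamma h_2}$.

The quantities $[\Delta]$ and $[\partial_t\Delta]$ are finite by Lemma 1. The integral in (8) has norm at most $C\delta[\partial_t\Delta]$. For small $\delta$, (7) and (8) therefore give

$$
[\partial_t\Delta]\le C([\Delta]+Q),\qquad [r]\le C\delta[\Delta]+CQ .
$$

Let $\mathcal Kv=G*\mathcal Tv$, where the convolution is in $t$. Variation of constants in (7) gives

$$
[\Delta-\mathcal K\Delta]\le C\delta[\Delta]+CQ .
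$$

Substitutions in $(s,s')$ commute with matrices. Hence, in case (i),

$$
\|\mathcal K^k\|\le\kappa^k\int_{\mathbb R_+^k} e^{\gamma(u_1+\dots+u_k)}\|G(u_1)\cdots G(u_k)\|\,du .
$$

Fix $k$ with $a_k<1/2$. The right side is less than $2/3$ for small $\gamma$ and $\delta$.

In case (ii), $\|\mathcal K^k\|\le C\kappa^km^{k-1}$, where $m$ is the norm on $L^p$ of convolution with $e^{\gamma't}g$. This kernel tends to $g$ in $L^1$ as $\gamma\to0$. Thus $\kappa m$ stays below a fixed number less than one for small $\gamma$ and $\delta$.

In both cases $\sum_k\|\mathcal K^k\|\le C$, and for small $\delta$ we conclude that

$$
[\Delta]+[\partial_t\Delta]\le CQ. \tag{9}
$$

*Step 4: conclusion.* The two points in the definition of $\Omega$ are at most $C\delta/w$ apart. In case (i), (9) gives $\Omega\le C\delta Q=C(\|\phi\|_0+\delta N)$.

In case (ii), we use (9) and the embedding of $W^{1,p}$ into $L^\infty$ in the variable $t$. For every $t$, the double integral norm of Lemma 3 for $x(t,\cdot)$, on a unit interval containing the two points, is then at most $CNw^{\nu-1}$. Lemma 3 gives $\Omega\le C\delta^\nu N$.

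By (6), for small $\delta$, the assumption $N\le\delta$ thus implies $N\le C_*\|\phi\|_\alpha$. Now let $\|\phi\|_\alpha\le\delta/(2C_*)$. Along the data $\vartheta\phi$, $0\le\vartheta\le1$, the quantity $N$ is continuous, starts at zero, and cannot reach $\delta$. Since $R$ was arbitrary, the theorem follows. $\square$

**Remark 1.** If $\tau_2$ is constant, then $\Omega=0$, and (S) alone gives $0$-stability. Any failure of linearization is therefore caused by the state dependence of the cross delay.

### 3.2 Exact criterion

The next result solves Problem 1. Its criterion does not depend on how small the gradient of the delay is.

**Theorem 2.** Assume (S) and $\ell:=\nabla\tau_2(0)\ne0$. Then (1) is $0$-stable if and only if $\rho<1$.

**Proof.** Sufficiency is Theorem 1(i). For necessity, we use small vertical data to send different passages through the loop to different points of the boundary. The horizontal data can then align all their contributions.

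Suppose that (1) is $0$-stable with rate $\gamma$. Fix $n\ge1$ and $T>0$. Put $s_k=kh_2$ and $R=[0,T]\times(-\infty,s_n+h_2/2]$. Choose a unit vector $v$ such that

$$
\ell_k:=\ell^Te^{Ds_k}v\ne0,\qquad k=1,\dots,n .
$$

This excludes only finitely many hyperplanes.

*Step 1: a two scale expansion.* Fix a smooth function $\chi$ on $(-\infty,0]$, supported in $[-1,0]$, with $0\le\chi\le1$ and $\chi(0)=1$. Let $\theta$ be a Lipschitz scalar function supported in $[0,T]$, with $|\theta|\le e^{-\gamma T}$. Let $\psi$ be a Lipschitz vector function with compact support and $|\psi|\le1$. Take

$$
\phi^h(t,s)=\varepsilon\psi(s/\varepsilon),\qquad \phi^v(t,s)=\varepsilon\theta(t)\chi(s)v .
$$

For small $\varepsilon$ we have $\|\phi\|_0\le C\varepsilon$, with $C$ independent of $n,T,\theta,\psi$.

Let $(\bar x,\bar y)$ solve (2) with $e=0$ and data $(0,\theta\chi v)$. Let $U$ solve $\dot U=A_0U+A_1U(t-h_1)$, with $U=I$ for $t\le0$. Define

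$$
X_0(t,\xi)=U(t)\psi(\xi),\qquad X_k(t,\xi)=\int_0^tG(t-u)\,X_{k-1}\big(u,\xi-\ell^T\bar y(u,s_k)\big)\,du,
$$

where $X_k=0$ for $t\le0$ and $k\ge1$. Set

$$
\tilde x=\varepsilon\bar x+\varepsilon\sum_{k=0}^nX_k\Big(t,\frac{s-s_k}{\varepsilon}\Big),\qquad \tilde y=\varepsilon\bar y .
$$

This pair has the data $\phi$ and is Lipschitz on $R$, uniformly in $\varepsilon$. Moreover $\partial_t\tilde x=O(\varepsilon)$. Where $s-s_k=O(\varepsilon)$, we have

$$
\frac{s-\tau_2(\tilde y)-s_{k-1}}{\varepsilon}=\frac{s-s_k}{\varepsilon}-\ell^T\bar y(t,s_k)+O(\varepsilon).
$$

The $X_k$ are Lipschitz with bounded support in $\xi$, so the residual of the horizontal equation is $O(\varepsilon^2)$. The residual of the vertical equation is $O(\varepsilon)$ on a set of $s$ of measure $O(\varepsilon)$, and $O(\varepsilon^2)$ elsewhere. Its integral is therefore $O(\varepsilon^2)$. Lemma 1 gives

$$
x(T,s_n)=\varepsilon\bar x(T,s_n)+\varepsilon X_n(T,0)+O(\varepsilon^2).
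$$

Apply the stability estimate with $\psi$ and with $-\psi$, subtract, and let $\varepsilon\to0$. Writing out $X_n(T,0)$, we find

$$
\Big|\int_\Sigma\Pi(\mathbf t)\,\psi\Big(-\sum_{k=1}^n\ell^T\bar y(t_k,s_k)\Big)d\mathbf t\Big|\le Ce^{-\gamma(T+nh_2)}. \tag{10}
$$

Here $C$ is independent of $n,T,\theta,\psi$, the domain is $\Sigma=\{0<t_1<\dots<t_n<T\}$, and

$$
\Pi(\mathbf t)=G(T-t_n)G(t_n-t_{n-1})\cdots G(t_2-t_1)U(t_1).
$$

*Step 2: removing the coupling.* Let $\Theta(t)=\int_0^t\theta$. The primitive in $t$ of $(\bar x,\bar y)$ solves (2) with $\theta$ replaced by $\Theta$, so it is $O(\sup|\Theta|)$ on $R$. Its horizontal equation then shows that $\bar x=O(\sup|\Theta|)$. The vertical equation gives

$$
\ell^T\bar y(t,s_k)=\ell_k\theta(t)+O(\sup|\Theta|). \tag{11}
$$

*Step 3: separating the passages.* Partition $[0,T]$ into consecutive intervals $I_i$. Choose numbers $\vartheta_i\in(0,e^{-\gamma T})$ that are linearly independent over the countable field $\mathbb Q(\ell_1,\dots,\ell_n)$.

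To each cell $I_{i_1}\times\dots\times I_{i_n}$ with $i_1<\dots<i_n$, attach the finite set of numbers $\sum_k\pm\ell_k\vartheta_{i_k}$. Different cells have disjoint sets. We may therefore choose $\psi$ equal to an arbitrarily prescribed unit vector on each set.

Now let $\theta$ alternate faster and faster between $\vartheta_i$ and $-\vartheta_i$ on $I_i$, with Lipschitz transitions, so that both $\sup|\Theta|$ and the total length of the transitions tend to zero. By (11), the factor $\psi$ in (10) converges in measure, on each cell, to the vector prescribed for that cell.

Finally let the mesh tend to zero. The cells exhaust $\Sigma$ up to a set of vanishing measure, and $\Pi$ is uniformly continuous. Aligning the prescribed vectors with one row of $\Pi$, and then summing over the rows, we obtain

$$
\int_\Sigma\|\Pi(\mathbf t)\|\,d\mathbf t\le Ce^{-\gamma(T+nh_2)}. \tag{12}
$$

Integration over $T>0$ gives

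$$
\int_{\mathbb R_+^{n+1}}\|G(u_1)\cdots G(u_n)U(u_0)\|\,du\le Ce^{-\gamma nh_2}.
$$

The matrix $U(u_0)$ has a bounded inverse for small $u_0$. Hence $a_n\le Ce^{-\gamma nh_2}$, and $\rho<1$. $\square$

**Remark 2.** Under the assumptions of Theorem 2, if $\rho>1$, then even the estimate with $\gamma=0$ fails. Otherwise (12) would hold with $\gamma=0$. By the exponential decay of $G$, for large $C'$ the region $u_1+\dots+u_n>C'n$ contributes at most one to $a_n$. Integrating (12) over $T\le C'n+1$ would then give $a_n=O(n)$. Thus arbitrarily small data are amplified by arbitrarily large factors.

### 3.3 Sharpness of the regularity

Together with Theorem 1(ii), the next result answers Problem 2. Here $C^\alpha$ denotes the usual unweighted norm in both variables.

**Theorem 3.** Let either

(a) $0<\alpha<\frac12$ and $r_0=1$, or

(b) $\alpha$ be any positive integer and $r_0=2$.

There is a system (1) satisfying (S), with $\operatorname{rank}B=r_0$, and a sequence of smooth, compactly supported data tending to zero in $C^\alpha$, whose solutions all leave a fixed neighbourhood of the origin. In case (a) this system is not $\alpha$-stable.

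**Proof.** *Step 1: the system.* Given $\Lambda>0$, an integer $M$ and signs $e^i_j$, define for $i=1,2$

$$
g_i^0(t)=\frac{\Lambda}{M}\,e^i_j\quad\text{for } 2j\le t<2j+2,\quad 0\le j<M,
$$

and $g_i^0=0$ elsewhere.

In case (a), let $M$ be a power of two, $L=2M$ and $\Lambda=\sqrt M/4$. Let $e^1=e^2$ be the Rudin–Shapiro signs. They satisfy $|\sum_{j<M}e^1_j\zeta^j|\le\sqrt{2M}$ for $|\zeta|\le1$ (Rudin, 1959). Hence $|\hat g^0_i|\le 2^{-1/2}$ on the closed right half plane.

In case (b), let $L=4$, $e^1_j=1$ and $e^2_j=(-1)^j$. For $|\zeta|\le1$, one of $|1\pm\zeta|$ is at least one, so one of the sums $\sum_{j<M}(\pm\zeta)^j$ has modulus at most two. Hence $|\hat g_1^0\hat g_2^0|\le8\Lambda^2/M$.

Take $M$ large in case (a). In case (b), take first $\Lambda$ and then $M$ large. In this way we obtain

$$
\sup_{\operatorname{Re}\lambda\ge0}|\hat g_1^0\hat g_2^0|<1,\qquad \Lambda/2>\big(8L\cdot9^{\lceil\alpha\rceil}\big)^{\alpha}. \tag{13}
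$$

Linear combinations of decaying exponentials are dense in $L^1(\mathbb R_+)$. Choose $g_i(t)=c_i^Te^{P_it}b_i$, with $P_i$ Hurwitz, such that $\|g_i-g_i^0\|_{L^1}\le1/4$ and $\sup|\hat g_1\hat g_2|<1$. Reading the indices modulo two, and with $\omega=1/(8L)$, consider

$$
\partial_tx_i=P_ix_i+b_ic_{i-1}^Tx_{i-1}(t,s-1-y),\qquad \partial_sy=(\ln\omega)\,y. \tag{14}
$$

In case (a) we take $g_1=g_2$ and keep a single block, $x_1=x_2$. Then $B$ has rank $r_0$. The linearization is block triangular and satisfies (S). A solution that stays near the origin is unaffected by the cut-off, so we may compute with (14) as written.

*Step 2: a growing integral.* Let $m_i:\mathbb Z\to\{0,\pm1\}$ be $L$-periodic, with $m_i(2j)=0$ and $m_i(2j+1)=e^i_j$. Put

$$
K_i(t,u)=g_i(t-u)\,m_i(\lfloor t\rfloor-\lfloor u\rfloor),\qquad 
Z_n(T)=\int_\Sigma\prod_{k=0}^nK_{k+1}(t_{k+1},t_k)\,d\mathbf t,
$$

where $t_0=0$ and $t_{n+1}=T$. The operators $(\mathcal P_iv)(u)=\int_u^\infty K_i(t,u)v(t)\,dt$ act on bounded $1$-periodic functions.

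If $\lfloor t\rfloor-\lfloor u\rfloor=2j+1$, then $2j<t-u<2j+2$. Therefore, with $g_i^0$ in place of $g_i$, the function $\mathcal P_iv$ would be the constant $\Lambda\bar v$, where $\bar v=\int_0^1v$. Thus $|\mathcal P_iv-\Lambda\bar v|\le\frac14\sup|v|$.

Suppose that $|v-q|\le q/2$ for a constant $q>0$. Then $q'=\Lambda\bar v\ge\Lambda q/2\ge q$, and $|\mathcal P_iv-q'|\le3q/8\le q'/2$. By induction,

$$
\int_0^\infty Z_n(T)\,dT=(\mathcal P_1\cdots\mathcal P_{n+1}1)(0)\ge\tfrac12(\Lambda/2)^{n+1}.
$$

The $g_i$ decay exponentially, so $\int_{C'n}^\infty|Z_n|\le1/4$ for a large constant $C'$. We can therefore fix $T=T(n)$ such that

$$
Z_n(T)\ge\frac{(\Lambda/2)^n}{Cn}. \tag{15}
$$

*Step 3: encoding by the delay.* Let $n$ be large, $\varepsilon=9^{-\lceil\alpha\rceil n}$ and $d(t)=\lfloor t\rfloor\bmod L$. Choose a smooth $\theta$, supported in $[0,T+1]$, with $0\le\theta\le\varepsilon L$, that equals $\varepsilon d(t)$ on $[0,T]$ except within $8^{-n}$ of the integers. This can be done with $\|\theta\|_{C^{\lceil\alpha\rceil}}\le C(8/9)^n$. Take $\phi^v=\theta\chi$, so that $y=\theta(t)\omega^s$ for $s\ge0$.

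Start from $s=n$ and apply $\sigma_{t_n},\dots,\sigma_{t_1}$ in turn. The points visited are $k+\xi_k$, where

$$
\xi_n=0,\qquad \xi_{k-1}=\xi_k-\theta(t_k)\,\omega^{k+\xi_k}.
$$

For large $n$ we have $1\le\omega^\xi\le1+1/(4L)$ on $[-\varepsilon,0]$. Downward induction gives $-\frac27\varepsilon\omega^k\le\xi_k\le0$.

When no $t_k$ lies within $8^{-n}$ of an integer, $\xi_0$ depends only on the digits $d_k=d(t_k)$. Take two different digit strings, and let $k$ be the smallest index at which they differ. Their values of $\xi_{k-1}$ differ by at least

$$
\varepsilon\omega^k\big(1-\tfrac14-\tfrac27\big)\ge\varepsilon\omega^n/3 .
$$

The remaining maps are the same for both strings and have slope at least one. The possible values of $\xi_0$ are thus at least $\varepsilon\omega^n/3$ apart.

Consequently there is a smooth scalar function $\psi$, supported in $(-\frac14,\frac14)$, with $|\psi|\le1$ and $\|\psi\|_{C^\alpha}\le C(\varepsilon\omega^n)^{-\alpha}$, such that for every digit string

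$$
\psi(\xi_0)=\prod_{k=0}^nm_{k+1}(d_{k+1}-d_k),\qquad d_0=0,\quad d_{n+1}=d(T).
$$

*Step 4: instability.* Let $\eta=n^2(2/\Lambda)^n$. Take $\phi^h=\eta\,b_1\psi(s)$ in the first block, and zero in the second block if there is one. By (13), $\|\phi^h\|_{C^\alpha}\to0$. Applying variation of constants $n$ times gives

$$
c_{n+1}^Tx_{n+1}(T,n)=\eta\int_\Sigma\prod_{k=0}^ng_{k+1}(t_{k+1}-t_k)\,\psi(\xi_0)\,d\mathbf t .
$$

The integrand is that of $Z_n(T)$ unless some $t_k$, $1\le k\le n$, lies within $8^{-n}$ of an integer. To bound this exceptional part for a given $k$, bound the last factor by its supremum and integrate over $t_n,\dots,t_1$ in turn. The variable $t_k$ contributes at most $C8^{-n}$, and each other variable at most $\|g_i\|_{L^1}\le5\Lambda/2$. The total error in the integral is at most $Cn(5/8)^n(\Lambda/2)^n$. By (15), $|x(T,n)|\ge n/C$ for large $n$, which proves the instability.

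In case (a), given any $\gamma>0$, multiply both $\varepsilon$ and $\eta$ by $e^{-\gamma T}$. Since $\alpha\le1$, the weighted norm $\|\phi\|_\alpha$ then tends to zero, while $w|x|$ at $(T,n)$ tends to infinity. Hence the system is not $\alpha$-stable. $\square$

## 4. Application to a TCP/AQM loop

We take the slow start scenario of Belamfedel Alaoui et al. (2022), with packet marking. In its four state form, the two window equations vanish on the same constant states. The corresponding rows of the second matrix in (S) are then proportional at $\lambda=\mu=0$, whatever the gain. We therefore keep a single aggregate window $W$, and use for each queue its own round trip time:

$$
\partial_tW=\frac{W^-}{\tau_1^-}\big(1-p^\sigma-\beta_0Wp^\sigma\big),\qquad 
\partial_tq^h=\frac W{\tau_1}-C_0,\qquad \partial_sq^v=\frac W{\tau_2}-C_0 .
$$

Here $C_0$ is the link capacity, $\beta_0>0$ is a constant, $\tau_1=T_p+q^h/C_0$ and $\tau_2=T_p+q^v/C_0$, with $T_p$ the propagation delay. The superscripts $-$ and $\sigma$ denote evaluation at $(t-\tau_1,s)$ and $(t,s-\tau_2)$. This is a system (1) with one marking signal and $\ell=1/C_0\neq0$.

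Take the equilibrium round trip time as the unit of time. At equilibrium $W=C_0$, and the marking probability is $p_0=1/(1+\beta_0C_0)$. With $a=1-p_0$, the linearization is

$$
\partial_t\,\delta W=-a\,\delta W-\frac{C_0}{p_0}\,\delta p(t,s-1),\qquad 
\partial_t\,\delta q^h=\delta W-\delta q^h,\qquad 
\partial_s\,\delta q^v=\delta W-\delta q^v .
$$

**Nonnegative horizontal gains.** Let $\delta p=k_1\delta W+k_2\delta q^h+k_3\delta q^v$ with $k_1,k_2\ge0$. Then $g\le0$, so $\rho=|\hat g(0)|$. By (4) and Theorem 1, condition (S) implies $0$-stability. Linearization is justified for these controllers.

**Rate based marking.** Let $p=p_0+k(W/\tau_1-C_0)$ with $k>0$, and put $k_0=kC_0/p_0$. Then

$$
\hat g(\lambda)=-\frac{k_0\lambda}{(\lambda+a)(\lambda+1)}.
$$

The linearization is block triangular, and $\sup|\hat g|=k_0/(1+a)$. Hence (S) holds exactly when $k_0<1+a$.

The primitive of $-g$ is $k_0(e^{-at}-e^{-t})/(1-a)$. It rises from zero to $k_0a^{a/(1-a)}$ and then decreases to zero. By (3), $\rho=2k_0a^{a/(1-a)}$. Theorems 1 and 2 give the following ranges.

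| $p_0$ | (S) holds, and the loop is $\frac12$-stable | Part of this range where the loop is $0$-stable |
|---|---|---|
| $0.5$ | $k_0<1.5$ | $k_0<1$ |
| $0.6$ | $k_0<1.4$ | $k_0<\frac12(2.5)^{2/3}\approx0.921$ |

For $p_0=0.5$ and $1<k_0<1.5$, the linearization is exponentially stable. Nevertheless, by Remark 2, the nonlinear loop amplifies some arbitrarily small boundary data by arbitrarily large factors.

## 5. Conclusion

For the 2D systems (1), a stable linearization and a smooth right hand side do not imply local exponential stability. When the linearization is stable and the cross delay has a nonzero gradient, the exact additional condition for data that are small in amplitude is $\rho<1$. With one marking signal this is an $L^1$ bound on an impulse response, and it can be dropped for data that are small in the Hölder norm of exponent $1/2$. The examples of Theorem 3, which belong to the class (1) but are not TCP models, show that neither the exponent nor the restriction to one signal can be relaxed.

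Two questions remain open. The first is whether $\rho>1$ always implies instability in the sense of Lyapunov, beyond the unbounded amplification proved here. The second is the exact criterion for an individual system when $0<\alpha<1/2$.

## Appendix A. Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** Let $L_0\ge1$ bound $|f^h|$, $|f^v|$ and the Lipschitz constants of the data. Consider the functions on $R$ that have the given data, vanish for negative $s$ below the support of the data, and satisfy

$$
|\partial_tx|,\ |\partial_sy|\le L_0,\qquad |\partial_sx|\le L_0e^{Kt},\qquad |\partial_ty|\le L_0e^{K\max(s,0)} .
$$

For large $K$, the Picard map of the integrated equations preserves this closed set.

If $\tilde z$ is $L$-Lipschitz and $\tilde\sigma_t$ is its delayed argument, then

$$
|z(t,\sigma_t(s))-\tilde z(t,\tilde\sigma_t(s))|\le|z-\tilde z|(t,\sigma_t(s))+CL\,|y-\tilde y|(t,s).
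$$

The analogous bound holds for the delay in $t$. Hence the Picard map halves the distance between $z$ and $\tilde z$ in the norm $\sup e^{-K'(t+\max(s,0))}|\cdot|$, for a large $K'$ that depends only on $L$ and the system. Existence, uniqueness, continuous dependence and the error bound all follow. $\square$

**Proof of Lemma 2.** We use the Wiener–Gelfand theorem (Gelfand et al., 1964) in the following form. Let $K$ be a matrix kernel on $\mathbb R_+^d$, integrable with the weight $e^{\gamma(u_1+\dots+u_d)}$. If $\det(I-\hat K)\neq0$ whenever all Laplace variables have real part at least $-\gamma$, then $I-K*$ has an inverse $I+K'*$, with $K'$ in the same space.

By (S), the matrix $I-\zeta\hat G(\lambda)=H(\lambda,0)^{-1}H(\lambda,\zeta)$ is invertible for $\operatorname{Re}\lambda\ge0$ and $|\zeta|\le1$. Since $\hat G$ vanishes at infinity, this remains true for $\operatorname{Re}\lambda\ge-\gamma$ and $|\zeta|\le e^{2\gamma h_2}$ when $\gamma$ is small. The theorem with $d=1$ and the spectral radius formula give

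$$
\sum_{k\ge1}e^{\gamma kh_2}\int_0^\infty e^{\gamma t}\|G^{*k}(t)\|\,dt<\infty .
$$

Note that $w(t,s)\le e^{\gamma(u+v)}w(t-u,s-v)$ for $u,v\ge0$. Solving each equation of (2) for its own state therefore gives

$$
x=x_0+K_1*y,\qquad y=y_0+K_2*(x\mathbf 1_{s>0}),\qquad |x_0|_\gamma+|y_0|_\gamma\le C(|\phi|_\gamma+|e|_\gamma).
$$

Here $K_1$ and $K_2$ are measures on $\mathbb R_+^2$ of finite weighted mass. The first has a density in $t$ on each line $s=kh_2$. The second has the density $e^{Ds}F$ on the line $t=0$. Thus $K=K_1*K_2$ is a weighted integrable function, with

$$
\hat K(\lambda,\mu)=H(\lambda,e^{-\mu h_2})^{-1}(E_0+e^{-\mu h_2}E_1)(\mu I-D)^{-1}F .
$$

By (S) and a Schur complement, $\det(I-\hat K)\ne0$ for $\operatorname{Re}\lambda,\operatorname{Re}\mu\ge0$. Since $\hat K$ vanishes at infinity, the same holds for real parts at least $-\gamma$, after decreasing $\gamma$. Finally,

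$$
x=x_0+K_1*y_0+K*(x\mathbf 1_{s>0}).
$$

For $s\le0$ the last term vanishes. For $s>0$ the theorem with $d=2$ applies. This bounds $|x|_\gamma$, and then $|y|_\gamma$. All the convolutions are causal in both variables, so the estimate holds on each rectangle with the same constant. $\square$
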